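# A Short Proof of Superlinear Convergence for the Simplified Barzilai-Borwein Method under a Separation Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dai and Fletcher studied the Barzilai-Borwein (BB) gradient method through a simplified recurrence for the logarithms of the gradient eigencomponents. Their main theorem says that in three dimensions, if the two largest components remain suitably separated, the simplified method converges $Q$-superlinearly over groups of two or three iterations. We prove this theorem, under the same assumption and with an explicit rate, from a single inequality between consecutive groups. The six-case estimate of the original proof is not needed, nor is the trigonometric solution in two dimensions or a prior convergence theorem. We also give short proofs of the other three theorems of Dai and Fletcher. All the results concern the simplified recurrences only.

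## 1 Introduction

Gradient methods that reuse an earlier stepsize are often far quicker than steepest descent, and their asymptotic rate appears to depend on the dimension. The standard setting for this question is the minimization of

$$f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x+\mathbf b^T\mathbf x,\qquad \mathbf x\in\mathbb R^n,\quad n\ge2,$$

with $A$ symmetric and positive definite, by the iteration $\mathbf x^{(k+1)}=\mathbf x^{(k)}-\alpha_k\mathbf g^{(k)}$, where $\mathbf g^{(k)}=\nabla f(\mathbf x^{(k)})$. Steepest descent takes

$$\alpha_k^{SD}=\mathbf g^{(k)T}\mathbf g^{(k)}/\mathbf g^{(k)T}A\mathbf g^{(k)}.$$

The BB method [1] takes $\alpha_k=\alpha_{k-1}^{SD}$. The cyclic steepest descent stepsize (CSDS) method [4] computes $\alpha_k^{SD}$ once every $m\ge2$ iterations and holds it fixed in between.

The BB method is $R$-superlinear for $n=2$, apart from exceptional starting values [1], and for every $n$ it is convergent [10] at an $R$-linear rate [3]. Dai and Fletcher [2] observed numerically that superlinear convergence is lost at $n=4$ for the BB method and at $n=2m$ for the CSDS method. To account for this they introduced simplified versions of both methods and proved four theorems about them. The hardest is their Theorem 4.2, which we take as their main theorem. It gives $Q$-superlinear convergence of the simplified BB method along a natural subsequence, when $n=3$ and a separation assumption holds.

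Gu and Du [8] extended this kind of model to limited memory steepest descent. More recent work treats the real iterations. For each $n\ge4$, Li, Jiang and Hong [9] construct an open set of problems and starting points on which the BB method is not $R$-superlinear. Gu proves doubly exponential convergence of the CSDS method from almost every starting point when $n<2m$ [5], and gives a criterion for $R$-superlinear convergence of the BB method with three unequally spaced eigenvalues [7]. For the simplified three-dimensional BB method, the recent account in [6] still refers to the analysis in [2], and we know of no other proof.

Here we give a much shorter one. We take from [2] the grouping of the iterations, the function $\Phi_k$ and the formula for its increments, and the idea that a small increment must be followed by a larger one. Our contribution is to express that idea as the inequality (4.3), which holds in every dimension without any separation assumption and takes a few lines to prove. Everything that we use is proved below.

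Section 2 defines the simplified methods. Section 3 gives a convergence criterion that serves for both, and applies it to the CSDS method. Section 4 treats the BB method, and Section 5 compares the argument with the original. The four theorems are numbered as in [2]. The main result, Theorem 4.2, depends only on Section 2 and Lemma 4.1.

## 2 The Simplified Recurrences

Take $A$ to be diagonal, and put $p_i^{(k)}=\log|g_i^{(k)}|$ for the BB method and $p_i^{(k)}=\log|g_i^{(mk)}|$ for the CSDS method. Let $q_1^{(k)}\ge\dots\ge q_n^{(k)}$ be the components of $\mathbf p^{(k)}$ in decreasing order, so that $\exp q_1^{(k)}$ is the $\infty$-norm of the gradient. We call

$$\delta_k=q_1^{(k)}-q_2^{(k)}$$

the *gap*. We write $\pi^k$ for the index of a largest component, called the *leader*. As in [2], a leader keeps its place in the event of a tie.

The simplified methods are obtained in [2] by discarding the terms of the exact recurrences that involve the eigenvalues. We take the outcome as a definition. With $\mathbf e_i$ denoting the $i$th coordinate vector, the *simple CSDS method* is

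$$\mathbf p^{(k+1)}=\mathbf p^{(k)}-2m\,\delta_k\,\mathbf e_{\pi^k},\qquad k\ge0. \tag{2.1}$$

The *simple BB method* is

$$\mathbf p^{(k+1)}=\mathbf p^{(k)}-2\,\delta_{k-1}\,\mathbf e_{\pi^{k-1}},\qquad k\ge1, \tag{2.2}$$

started, as in [2], from two vectors satisfying

$$\pi^0=\pi^1,\qquad q_1^{(1)}=q_1^{(0)}>q_2^{(0)}\ge q_2^{(1)}. \tag{2.3}$$

Statements about the gradients of a simplified method refer to vectors whose components have moduli $\exp p_i^{(k)}$.

The spread of the components is measured by

$$\Phi_k=\sum_{i=2}^n\bigl(q_1^{(k)}-q_i^{(k)}\bigr)=nq_1^{(k)}-\sum_{i=1}^np_i^{(k)}.$$

The first form shows that $0\le\delta_k\le\Phi_k\le(n-1)(q_1^{(k)}-q_n^{(k)})$. The *separation assumption* of [2] at iteration $k$ is

$$\delta_k\ge\varepsilon\bigl(q_1^{(k)}-q_n^{(k)}\bigr), \tag{2.4}$$

where $\varepsilon>0$ is independent of $k$. We use it only through its consequence

$$\delta_k\ge\frac{\varepsilon}{n-1}\,\Phi_k. \tag{2.5}$$

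We say that $\mathbf p^{(l)}$ arises from $\mathbf p^{(k)}$ by a *drop of size $D$* if the leader is lowered by $D\ge\delta_k$ and the other components are unchanged. The largest component is then $q_2^{(k)}$ and the sum of the components has fallen by $D$, so

$$q_1^{(l)}=q_1^{(k)}-\delta_k,\qquad \Phi_l=\Phi_k+D-n\delta_k. \tag{2.6}$$

## 3 The Asymptotics of the Simple CSDS method

Each iteration of (2.1) is a drop of size $2m\delta_k$. In the following lemma the multiple of $\delta_k$ may vary, so that it will also apply to the BB method.

**Lemma 3.1** *Suppose for every $k\ge0$ that $\delta_k>0$ and that $\mathbf p^{(k+1)}$ arises from $\mathbf p^{(k)}$ by a drop of size $\theta_k\delta_k$.*

*(i) If $\theta_k\ge n$ for all $k$, then $q_1^{(k)}\to-\infty$.*

*(ii) If $\theta_k\le\theta$ for all $k$, where $\theta<n$, then $q_1^{(k)}$ is bounded below.*

**Proof** (i) Otherwise, by (2.6), $q_1^{(k)}$ decreases strictly to a finite limit $L$. A component at or below $L$ never leads again, so there is a $K$ such that every drop from iteration $K$ onwards ends above $L$. These drops lower component $i$ by at most $\max(p_i^{(K)}-L,0)$ in total. This bound equals $q_1^{(K)}-L$ for $i=\pi^K$ and is smaller for every other $i$. Hence

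$$\sum_{k\ge K}\theta_k\delta_k<n\bigl(q_1^{(K)}-L\bigr)=n\sum_{k\ge K}\delta_k,$$

which contradicts $\theta_k\ge n$.

(ii) Summing (2.6) gives $0\le\Phi_k\le\Phi_0-(n-\theta)\bigl(q_1^{(0)}-q_1^{(k)}\bigr)$. *q.e.d.*

The simple CSDS method *stalls* if $\delta_k=0$ for some $k$.

**Theorem 3.1** *If the simple CSDS method does not stall, then $q_1^{(k)}\to-\infty$ if and only if $n\le2m$.*

**Proof** Apply Lemma 3.1 with $\theta_k=2m$. *q.e.d.*

A vector with equal components satisfies (2.4) and is left fixed by (2.1). The next theorem must therefore exclude it, as is done implicitly in [2].

**Theorem 3.2** *In the simple CSDS method, let (2.4) hold for all $k$, and let the components of $\mathbf p^{(0)}$ not all be equal. Then $q_1^{(k)}\to-\infty$ at an exponential rate when $n<2m$, and at a linear rate when $n=2m$.*

**Proof** We have $\Phi_0>0$, and (2.6) gives $\Phi_{k+1}=\Phi_k+(2m-n)\delta_k$. For $n\le2m$, it follows from (2.5) that

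$$q_1^{(k)}-q_1^{(k+1)}=\delta_k\ge\frac{\varepsilon\Phi_0}{n-1}\left(1+\frac{\varepsilon(2m-n)}{n-1}\right)^k.$$

The right hand side grows exponentially if $n<2m$. If $n=2m$ it is a positive constant, and also $\delta_k\le\Phi_k=\Phi_0$. *q.e.d.*

## 4 The Asymptotics of the Simple BB method

Following [2], we observe (2.2) on the *green* iterations

$$\mathcal G=\{1\}\cup\{k\ge2:\ \pi^{k-1}\ne\pi^{k-2}\}.$$

Thus a green iteration comes one step after a new leader appears. We write $k^+$ and $k^{++}$ for the next two green iterations after $k$. The method *stalls* if $\delta_k=0$ for some $k\in\mathcal G$.

Every $k\in\mathcal G$ satisfies

$$\pi^k=\pi^{k-1},\qquad 0\le\delta_{k-1}\le\delta_k. \tag{4.1}$$

For $k=1$ this follows from (2.3). For $k>1$, the step from $k-1$ to $k$ lowers only component $\pi^{k-2}$, which is no longer the leader, so it can neither change the leader nor narrow the gap. For $k\in\mathcal G$ we define

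$$s_k=|\delta_k-2\delta_{k-1}|, \tag{4.2}$$

and (4.1) shows that $0\le s_k\le\delta_k$.

**Lemma 4.1** *Let $k\in\mathcal G$ and $\delta_k>0$. Then $k^+$ is $k+2$ or $k+3$, the vector $\mathbf p^{(k^+)}$ arises from $\mathbf p^{(k)}$ by a drop of size $3\delta_k+s_k$, and*

$$\delta_{k^+}\le4s_k+s_{k^+}. \tag{4.3}$$

**Proof** Adding a constant to all components does not affect (2.2), so we may take $q_2^{(k)}=0$. Let $y_j$ be component $\pi^k$ of $\mathbf p^{(j)}$. By (4.1), this is the only component to move in the next two steps, and

$$y_k=\delta_k,\qquad y_{k+1}=\delta_k-2\delta_{k-1}=\pm s_k,\qquad y_{k+2}=y_{k+1}-2\delta_k<0.$$

If $y_{k+1}<0$, the lead is lost at iteration $k+1$. So $k^+=k+2$ and $y_{k^+}=-s_k-2\delta_k$. The largest component of $\mathbf p^{(k+1)}$ is $0$ and another is $-s_k$, so $\delta_{k+1}\le s_k$. Hence

$$s_{k^+}\ge\delta_{k^+}-2\delta_{k+1}\ge\delta_{k^+}-2s_k.$$

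If $y_{k+1}\ge0$, the lead is kept at iteration $k+1$, with gap $s_k$, and is lost at iteration $k+2$. So $k^+=k+3$, and the same component moves once more, to $y_{k^+}=y_{k+2}-2s_k=-s_k-2\delta_k$. This last step lowers a component other than the leader by $2s_k$, so it widens the gap by at most $2s_k$. Hence $\delta_{k+2}\ge\delta_{k^+}-2s_k$, and

$$s_{k^+}\ge2\delta_{k+2}-\delta_{k^+}\ge\delta_{k^+}-4s_k.$$

In both cases (4.3) holds and $y_k-y_{k^+}=3\delta_k+s_k$. *q.e.d.*

Under the hypothesis of the lemma, (2.6) becomes

$$q_1^{(k^+)}=q_1^{(k)}-\delta_k,\qquad \Phi_{k^+}=\Phi_k+(3-n)\delta_k+s_k. \tag{4.4}$$

**Theorem 4.1** *If the simple BB method does not stall, then $q_1^{(k)}\to-\infty$ when $n\le3$, whereas $q_1^{(k)}$ is bounded below when $n>4$.*

**Proof** By Lemma 4.1, the subsequence of green iterates satisfies the hypothesis of Lemma 3.1 with multiples $3+s_k/\delta_k\in[3,4]$. This gives both assertions on $\mathcal G$. They extend to all $k$ because $q_1^{(k)}$ is nonincreasing. *q.e.d.*

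We now come to the main theorem. Its proof does not use Theorem 4.1, and it covers $n=2$ as well as $n=3$.

**Theorem 4.2** *In the simple BB method, let $n\le3$ and let (2.4) hold for all $k\in\mathcal G$. Then the method does not stall, and the gradients converge to zero $Q$-superlinearly on $\mathcal G$. More precisely, if $1=k_0<k_1<\cdots$ are the green iterations, then*

$$\frac{\|\mathbf g^{(k_{j+1})}\|_\infty}{\|\mathbf g^{(k_j)}\|_\infty}\le\exp\left(-\frac{\varepsilon\Phi_1}{2}\Bigl(1+\frac\varepsilon8\Bigr)^{\lfloor j/2\rfloor}\right),\qquad j\ge0, \tag{4.5}$$

*where $\Phi_1>0$.*

**Proof** By (2.5), $\delta_k\ge\frac12\varepsilon\Phi_k$ on $\mathcal G$. If $k\in\mathcal G$ and $\delta_k>0$, then (4.4) gives $\Phi_{k^+}\ge\Phi_k+s_k>0$, and so $\delta_{k^+}>0$. Since $\Phi_1\ge\delta_1>0$ by (2.3), the set $\mathcal G$ is infinite and the method does not stall. Now (4.3) gives, for every $k\in\mathcal G$,

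$$\Phi_{k^{++}}-\Phi_k\ \ge\ s_k+s_{k^+}\ \ge\ \tfrac14\delta_{k^+}\ \ge\ \tfrac18\varepsilon\Phi_{k^+}\ \ge\ \tfrac18\varepsilon\Phi_k.$$

Thus $\Phi_{k_j}\ge(1+\varepsilon/8)^{\lfloor j/2\rfloor}\Phi_1$. By (4.4), the ratio in (4.5) equals $\exp(-\delta_{k_j})$, which is at most $\exp(-\frac12\varepsilon\Phi_{k_j})$. *q.e.d.*

## 5 Discussion

The two proofs of Theorem 4.2 share the description of a group of iterations and the formula for $\Phi_{k^+}$ in (4.4), which is equation (4.10) of [2]. From there the original proof has four stages:

1. It solves the two-dimensional recurrence in trigonometric form.
2. It deduces that $q_1^{(k)}\to-\infty$ for $n=3$.
3. It compares the increase in $\Phi_k$ with the decrease in $q_1^{(k)}$. When $s_k\le\varepsilon\delta_k$ this requires six cases, according to the length of the group and the position of the third component.
4. It sums these comparisons along a specially chosen subsequence of $\mathcal G$.

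Inequality (4.3) replaces all four. The six cases arise from evaluating $s_{k^+}$ exactly, which requires the order of the components to be known. For a lower bound it is enough to see that the new leader's first gap $\delta_{k^+-1}$ lies within $2s_k$ of an end of the interval $[0,\delta_{k^+}]$, since $s_{k^+}$ is twice its distance from the midpoint. The third component therefore never enters. The resulting growth of $\Phi_k$ is geometric, so convergence need not be established beforehand.

The separation assumption is used only to convert growth of $\Phi_k$ into growth of the gap. If $n\le3$ and we assume merely that the method does not stall, then summing (4.3) and using (4.4) gives

$$q_1^{(k_1)}-q_1^{(k_{j+1})}=\sum_{i=1}^j\delta_{k_i}\le5\sum_{i=0}^js_{k_i}\le5\bigl(\Phi_{k_{j+1}}-\Phi_1\bigr).$$

By Theorem 4.1, $\Phi_k\to\infty$ on $\mathcal G$. For $n=3$ this conclusion is obtained in [2] only under (2.4).

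Like the theorems of [2], these results do not control the terms discarded in forming (2.1) and (2.2). For the real methods we refer to [5, 7, 9].
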